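# THE COST OF EXACT PIVOTED BLOCKS IN QR FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A pivoted block, in the sense of Pan and Tang, is a choice of $k$ columns whose volume cannot be increased by one column exchange. The known polynomial bounds for finding one relax this condition by a factor $f<1$. We treat the exact case $f=1$. For rational matrices, with $k$ part of the input, the problem is PLS-complete. There are also matrices on which every volume-increasing exchange rule started from Golub's pivoting takes exponentially many steps. Nevertheless, we give a deterministic real-arithmetic algorithm, graded pivoting, that finds an exact pivoted block in expected polynomial time on any matrix subjected to a Gaussian perturbation of inverse-polynomial relative size. A column scaling with just one random parameter also suffices. A related randomized method finds exact local optima, with high probability, in local search problems with 0–1 linear objectives, polynomial-size neighborhoods, and independent weights of bounded unimodal density.

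*AMS subject classification:* 65F30, 15A23, 68Q17, 68Q25.

*Key words:* Rank-revealing QR factorization, cyclic pivoting, local maximum volume, local search, smoothed analysis.

## 1 Introduction.

Let $A\in\mathbb R^{m\times n}$ have rank at least $k$, where $1\le k<n$. Pan and Tang [17] considered factorizations

$$
A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k},
$$

in which no exchange of a leading column with a trailing column multiplies $|\det R_{11}|$ by more than $1/f$, where $0<f\le1$. They called $R_{11}$ an *$f$-pivoted block*, or a *pivoted block* if $f=1$, and proved that

$$
\sigma_{\min}(R_{11})\ge\frac{f\,\sigma_k(A)}{\sqrt{k(n-k+1)}},\qquad
\sigma_{\max}(R_{22})\le\frac{\sqrt{(n-k)(k+1)}}{f}\,\sigma_{k+1}(A).
\tag{1.1}
$$

Their cyclic pivoting starts from Golub's column pivoting [8] and makes exchanges that increase the determinant. The same principle underlies the methods of Knuth [12], Chandrasekaran and Ipsen [3], and Gu and Eisenstat [10], and the maxvol algorithm [9]. Damle, Glas, Townsend and Yu [6] have shown that approximate local maximality of the volume is also necessary for a rank-revealing factorization with interpolative bounds.

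The bounds on the number of exchanges, from [12] to the recent work of Osinsky and Kozyrev [16], are proportional to $1/\log(1/f)$. At $f=1$ these arguments give only termination. Pan and Tang expect the iteration count to grow with $f$, while the experiments in [6] find short exchange paths even at $f=1$. In this paper we ask what an exact pivoted block costs, and we obtain three answers.

1. Finding a pivoted block is complete for PLS, the class of polynomial local search problems [11] (Theorem 3.2). This holds already for $k\times2k$ matrices, where the task is to choose a basis of columns in which every column has coefficients of magnitude at most one.

2. Every volume-increasing exchange rule started from Golub's pivoting can be forced to make $2^{\Omega(n)}$ exchanges. The dependence on $1/\log(1/f)$ is sharp up to logarithmic factors (Theorem 5.2).

3. A different, deterministic algorithm has polynomial smoothed complexity in the sense of Spielman and Teng [19] (Theorem 4.2). If $A=\bar A+\rho G$, where the columns of $\bar A$ have norm at most one and $G$ is standard Gaussian, it finds an exact pivoted block of $A$ in an expected number of real operations polynomial in $m$, $n$ and $1/\rho$.

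The third is the main result. The algorithm embeds $A$ in a one-parameter family of column scalings and improves several candidate blocks for the whole family at once. Its sequence of improvements is independent of which member of the family is the input, so the input is unlikely to lie near a tie.

Bounding the probability of a tie by counting breakpoints of a convex function comes from the isolation lemma [15] and from Beier and Vöcking [2]. There the function is the global optimum, which for volumes is NP-hard to compute [5]. Here a substitute for it is built from local exchanges alone.

A variant of the idea applies to other local search problems (Theorem 4.3), including local maximum cut on arbitrary graphs. For that problem the smoothed bounds known to us are quasi-polynomial in general [7, 4] and polynomial for special graphs, such as complete ones [1]. Those bounds concern the ordinary flip method and allow any bounded densities. Ours uses a different algorithm and assumes unimodal densities.

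Section 2 fixes the terminology. Section 3 encodes quadratic forms in volumes and proves the completeness theorem. Section 4 gives the algorithms and their analysis, Section 5 constructs the slow examples, and Section 6 contains some final remarks.

## 2 Volumes and heights.

Let $a_j$ be the $j$th column of $A$. For a set $S$ of $k$ column indices, put

$$
\operatorname{vol}(S)=\det(A_S^TA_S)^{1/2}.
$$

This is $|\det R_{11}|$ when the columns in $S$ come first. The *neighbors* of $S$ are the sets obtained by replacing one $i\in S$ with one $j\notin S$. The *height* of $i\in S$ is the distance from $a_i$ to the span of the other columns in $S$. We allow $m<n$, since appending zero rows changes none of these quantities. Logarithms are natural.

**Definition 2.1.** *Let $\operatorname{vol}(S)>0$. The set $S$ is $f$-pivoted if $\operatorname{vol}(S)\ge f\operatorname{vol}(S')$ for every neighbor $S'$, and pivoted if this holds with $f=1$. It is weakly pivoted if some column of least height in $S$ admits no replacement that increases the volume.*

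Since volume is base times height, the first two notions agree with those of [17]. In the notation of that paper, $S$ is weakly pivoted exactly when its columns can be ordered so that $\tau(R_{11})\ge\eta(\bar R_{22})$. This is the hypothesis of [17, Lemma 2.2] with $f=1$, and the stopping condition of Hybrid-I in [3]. Every pivoted set is weakly pivoted.

We use two known facts, due to Çivril and Magdon-Ismail [5] and to Gu and Eisenstat [10], respectively.

**Lemma 2.1.** (a) *If $S_0$ consists of the first $k$ columns chosen by Golub's pivoting, then $\operatorname{vol}(S)\le k!\operatorname{vol}(S_0)$ for all $k$-sets $S$.*

(b) *If $R_{11}$ is nonsingular, exchanging its $i$th column with the $j$th trailing column multiplies the squared volume by*

$$
(R_{11}^{-1}R_{12})_{ij}^2+\|e_i^TR_{11}^{-1}\|_2^2\,\|R_{22}e_j\|_2^2 .
$$

By (a), cyclic pivoting makes at most

$$
\log(k!)/\log(1/f)\tag{2.1}
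$$

exchanges when $f<1$. By (b), the volumes of a set of positive volume and of all its neighbors can be computed in $O(mnk)$ operations.

## 3 Pivoted blocks and quadratic forms.

Let $W$ be an $N\times N$ matrix with zero diagonal, and let $\varepsilon>0$ satisfy

$$
\|W\|_F\le\varepsilon\le\frac1{20\sqrt N}.\tag{3.1}
$$

Put

$$
r_i=\|e_i^TW\|_2,\qquad d_i=\max\{r_i^2,\|We_i\|_2^2\}\le\varepsilon^2,\qquad p_i=1+r_i^2/2 .
$$

Let $A(W)$ be the $N\times2N$ matrix with columns

$$
a_{i,\pm}=p_i(e_i\pm We_i),\qquad i=1,\dots,N,
$$

and take $k=N$. A vector $x\in\{\pm1\}^N$ selects the set $S(x)=\{(i,x_i):1\le i\le N\}$. Reversing one sign $x_i$ is a column exchange, which we call a *flip*. Define

$$
F_i(x)=-\sum_jW_{ij}W_{ji}\,x_j .
$$

**Lemma 3.1.** *Under* (3.1) *the following hold.*

(a) *Every weakly pivoted set has the form $S(x)$.*

(b) *An exchange from $S(x)$ that is not a flip multiplies the volume by at most $3\varepsilon$.*

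(c) *Flipping $x_i$ multiplies the volume by $(1-z)/(1+z)$, where $|z|\le2d_i$ and $|z-x_iF_i(x)|\le3\varepsilon d_i$.*

(d) *The height of $(i,x_i)$ in $S(x)$ is within $3\varepsilon d_i$ of $1+x_iF_i(x)$.*

**Proof.** Suppose that $S$ has positive volume and is not of the form $S(x)$. Then it contains both columns of some pair, so its least height is at most $\|a_{i,+}-a_{i,-}\|_2\le3\varepsilon$. Remove any column of least height, and let $\nu$ be a unit normal to the remaining columns. For some $j$ we have $|\nu_j|\ge1/\sqrt N\ge20\varepsilon$, and hence $|\nu^Ta_{j,+}|\ge19\varepsilon$. Inserting $a_{j,+}$ therefore increases the volume. This proves (a).

The columns of $S(x)$ form the matrix $Z\operatorname{diag}(p_i)$, where $Z=I+W\operatorname{diag}(x)$. Also

$$
a_{j,-x_j}=p_j(Ze_j-2x_jWe_j).
$$

By Cramer's rule, putting this column in place of column $i\ne j$ multiplies the volume by

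$$
\frac{2p_j}{p_i}\,|e_i^TZ^{-1}We_j|\le\frac{2p_j\varepsilon}{1-\varepsilon}\le3\varepsilon .
$$

This proves (b).

Now order the indices so that $i$ comes first, and write

$$
Z=\begin{pmatrix}1&u^T\\x_iv&Z'\end{pmatrix},\qquad u_j=W_{ij}x_j,\quad v_j=W_{ji}.
$$

None of $u,v,Z'$ depends on $x_i$. We have

$$
\det Z=(1+z)\det Z',\qquad z=-x_iu^T(Z')^{-1}v,
$$

and a flip replaces $z$ with $-z$. Since $-u^Tv=F_i(x)$ and $\|Z'-I\|_2\le\varepsilon\le1/20$,

$$
|z|\le\frac{d_i}{1-\varepsilon},\qquad |z-x_iF_i(x)|\le\frac{\varepsilon d_i}{1-\varepsilon}\le1.1\,\varepsilon d_i .
$$

This proves (c).

Finally, the first row of $Z^{-1}$ is $(1,-u^T(Z')^{-1})/(1+z)$. Thus the height in (d) is

$$
p_i(1+z)/\sqrt{1+\omega^2},\qquad \omega=\|u^T(Z')^{-1}\|_2 .
$$

Because $r_i/(1+\varepsilon)\le\omega\le r_i/(1-\varepsilon)$, we have $|\omega^2-r_i^2|\le2.2\,\varepsilon d_i$. Consequently,

$$
\bigl|\sqrt{1+\omega^2}-p_i\bigr|\le\tfrac12|\omega^2-r_i^2|+\tfrac18r_i^4\le1.2\,\varepsilon d_i .
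$$

The height is therefore within $1.3\,\varepsilon d_i$ of $1+z$, and (d) follows. $\square$

Schäffer and Yannakakis [18] proved that local maximum cut is PLS-complete. The problem is to find a cut, in a graph with integer edge weights, whose weight cannot be increased by moving one vertex. If $J$ is the negative of the weighted adjacency matrix, this means finding $x\in\{\pm1\}^N$ with

$$
x_i(Jx)_i\ge0,\qquad i=1,\dots,N.\tag{3.2}
$$

**Theorem 3.2.** *Given $k$ and a rational matrix of rank at least $k$, finding a pivoted set is PLS-complete. Finding even a weakly pivoted set is PLS-hard. Both statements hold for $k\times2k$ matrices.*

**Proof.** A set of positive volume can be found by elimination, each set has $k(n-k)$ neighbors, and squared volumes are computable in polynomial time. So the problem is in PLS.

Given $J$, let $q=\max\{1,\max_{i,j}|J_{ij}|\}$ and $\lambda=1/(20N^3q^3)$. For $i<j$ set

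$$
W_{ij}=\lambda,\qquad W_{ji}=-\lambda J_{ij}.
$$

The matrix $A(W)$ is rational and can be formed in polynomial time. Condition (3.1) holds with $\varepsilon=\lambda Nq$, and

$$
F_i(x)=\lambda^2(Jx)_i,\qquad 3\varepsilon d_i\le3\varepsilon^3<\lambda^2/2 .
$$

By Lemma 3.1(a), any weakly pivoted set is some $S(x)$. Suppose that (3.2) fails. Then $x_iF_i(x)\le-\lambda^2$ for some $i$, so by (d) the least height is below $1-\lambda^2/2$. By (d) again, every column $j$ of least height has $x_jF_j(x)<0$. Integrality gives $x_jF_j(x)\le-\lambda^2$, and then by (c) flipping $x_j$ increases the volume. This is a contradiction, so $x$ solves (3.2). $\square$

Two distinct squared volumes of a rational matrix have a relative difference of at least $2^{-p}$, with $p$ polynomial in the input length. Hence, unless all of PLS is solvable in polynomial time, no algorithm finds an $f$-pivoted block in time polynomial in the input length and $\log(1/(1-f))$.

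## 4 Algorithms.

Define the *grade* of a $k$-set, and a family of column scalings, by

$$
s(S)=\sum_{j\in S}j,\qquad D(t)=\operatorname{diag}(e^t,e^{2t},\dots,e^{nt}).
$$

The grades lie in a range of $K=k(n-k)+1$ consecutive integers, and neighbors always have different grades. For a matrix $B$, let $b(S)$ be the logarithm of the volume of $S$ in $B$. The logarithm of its volume in $BD(t)$ is then the affine function

$$
\varphi_t(S)=b(S)+t\,s(S).
$$

We may assume $a_1\ne0$, after a permutation if necessary. All ties below are broken by a fixed ordering of the indices.

**Algorithm 1. Graded Pivoting.** The input is $k$ and a matrix $A$ of rank at least $k$. The output is a pivoted set of $A$.

**Step 0.** Initialization: set

$$
t^*=\log\|a_1\|_2,\quad B=AD(-t^*),\quad t_0=\lfloor Kt^*\rfloor/K,\quad I=[t_0,t_0+1/K].
$$

Obtain $S_0$ by Golub's pivoting on $BD(t_0)$, and set $\mathcal P:=\{S_0\}$.

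**Step 1.** Iteration.

> **Step 1.1.** Let $V(t)=\max_{S\in\mathcal P}\varphi_t(S)$. For each $S\in\mathcal P$, find the interval $I_S=\{t\in I:\varphi_t(S)=V(t)\}$. Delete $S$ if $I_S$ has empty interior.
>
> **Step 1.2.** Choose $S\in\mathcal P$ with $t^*\in I_S$. If $S$ is pivoted for $A$, return it.
>
> **Step 1.3.** Over all $S\in\mathcal P$, both endpoints $t$ of $I_S$, and all neighbors $S'$ of $S$, find the largest gain $\varphi_t(S')-\varphi_t(S)$. Insert the corresponding $S'$ into $\mathcal P$.
>
> **Step 1.4.** Repeat from Step 1.1.

Deletions do not change $V$ on $I$. If the test in Step 1.2 fails, some neighbor has positive gain at $t^*$, and therefore at an endpoint of $I_S$. The inserted set thus lies strictly above $V$ somewhere on $I$. It can never do so again, since $V$ only increases. Hence no set is inserted twice, and the algorithm terminates with a pivoted set.

After Step 1.1 the members of $\mathcal P$ have distinct grades, so there are at most $K$ of them. We compute the neighboring volumes of a set once, when it is inserted. If $T(A)$ denotes the number of insertions, the total work is then

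$$
O\bigl((T(A)+1)(mnk+K^2)\bigr).\tag{4.1}
$$

Here we count real arithmetic operations, comparisons, square roots, logarithms, exponentials, and one integer part.

**Lemma 4.1.** *Let $B$ have rank at least $k$ and a unit first column, and let $I$ be an interval of the form used in Step* 0. *Then*

$$
\int_IT(BD(t))\,dt\le C,\qquad C:=2K^2(1+\log k!).
$$

**Proof.** For inputs $BD(t^*)$ with $t^*$ in the interior of $I$, the value $t^*$ affects only the stopping test. Omit that test, and run the algorithm until no positive gain remains. Let $g_1,g_2,\dots$ be the gains of the successive insertions. Every actual run is an initial segment of this one.

We first bound the sum of the gains. Put $\Delta=1+\log k!$. Grades differ by less than $K$, and $I$ has length $1/K$. So Lemma 2.1(a) gives, at every stage,

$$
\varphi_t(S_0)\le V(t)\le\varphi_t(S_0)+\Delta,\qquad t\in I.\tag{4.2}
$$

For each grade $r$ define

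$$
c_r=\min_{t\in I}\,\bigl(V(t)-rt\bigr).
$$

This number never decreases, and by (4.2) its total increase is at most $\Delta$. Suppose that the $i$th insertion is a set $S'$ of grade $r$, with gain $g_i$ at the point $t$. Before the insertion,

$$
c_r\le V(t)-rt=b(S')-g_i .
$$

Afterwards $c_r\ge b(S')$. Summing over the $K$ grades, we obtain

$$
\sum_ig_i\le K\Delta.\tag{4.3}
$$

Next we bound the set of $t^*$ for which the $i$th insertion takes place. Just before that insertion, let $S\in\mathcal P$ and let $S'$ be a neighbor of positive volume. The function $\varphi_t(S')-\varphi_t(S)$ is at most $g_i$ at both endpoints of $I_S$. Its slope is a nonzero integer. It is therefore nonpositive at every point of $I_S$ whose distance from both endpoints is at least $g_i$.

At such a point $S$ is exactly pivoted, and the algorithm stops. Thus the $i$th insertion takes place only on a set of values $t^*$ of measure at most $2Kg_i$. Summing over $i$ and using (4.3) proves the lemma. $\square$

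**Theorem 4.2.** *Algorithm* 1 *always returns a pivoted set, with work* (4.1). *With $C$ as in Lemma* 4.1, *the following bounds hold.*

(a) *Let $\bar A$ be any matrix of rank at least $k$ with nonzero first column. If $t$ is uniform on an interval of length $\ell$, then*

$$
\mathbb E\,T(\bar AD(t))\le C\,(K+2/\ell).
$$

(b) *Let $m\ge k$ and $\rho>0$. Let the columns of $\bar A$ have norm at most one, and let $G$ have independent standard normal entries. Then*

$$
\mathbb E\,T(\bar A+\rho G)\le C\Bigl(K+n^{3/2}\sqrt{2m+\rho^{-2}}\Bigr).
$$

**Proof.** All the matrices $\bar AD(t)$ give the same $B$, and their values $t^*$ fill an interval of length $\ell$. It is covered by at most $K\ell+2$ of the intervals $I$. So (a) follows from Lemma 4.1.

For (b), the matrix $A=\bar A+\rho G$ almost surely has rank at least $k$ and a nonzero first column. Use the coordinates $A=BD(t)$. Let $dB$ be surface measure for the unit first column of $B$ and Lebesgue measure for the others. Then

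$$
dA=e^{tmn(n+1)/2}\,dt\,dB .
$$

Up to a constant factor, the joint density of $(B,t)$ is

$$
q(B,t)=\exp\Bigl(\frac{tmn(n+1)}2-\frac{\|BD(t)-\bar A\|_F^2}{2\rho^2}\Bigr);
$$

we normalize $q$ to have integral one. On each interval $I$ of length $1/K$,

$$
\max_{t\in I}q(B,t)\le\int_I\bigl(Kq+|\partial_tq|\bigr)\,dt .
$$

Apply Lemma 4.1, sum over the intervals, and integrate over $B$. This gives

$$
\mathbb E\,T(A)\le C\bigl(K+\mathbb E\,|\partial_t\log q|\bigr).
$$

If $\bar a_j$ and $G_j$ are the columns of $\bar A$ and $G$, then

$$
\partial_t\log q=\sum_{j=1}^nj\Bigl(m-\|G_j\|_2^2-\frac{\bar a_j^TG_j}{\rho}\Bigr).
$$

The expressions in parentheses are independent, with mean zero and variance at most $2m+\rho^{-2}$. Since $\sum_jj^2\le n^3$, the Cauchy–Schwarz inequality proves (b). $\square$

The returned set is pivoted for the matrix actually supplied, and the algorithm is not told $\bar A$, $\rho$ or $\ell$. Part (b) includes ordinary Gaussian matrices as the case $\bar A=0$.

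For other local search problems, a grade that separates all neighbors may not be available. We can then replace the line of scalings by a random walk.

Let $\mathcal X$ be a finite set with a fixed neighbor relation and a given starting element, and let $v:\mathcal X\to\{0,1\}^d$. For weights $h\in\mathbb R^d$, call $x$ a *local optimum* if no neighbor $x'$ has $h^Tv(x')>h^Tv(x)$. A *search* finds a best neighbor of a given element for given weights.

**Algorithm 2. Exchange with Moving Weights.** The input is $h$ and an integer $M\ge1$.

**Step 0.** Set $\gamma=M^{-3/4}$. Independently choose $j^*$ uniformly from $\{0,\dots,M-1\}$ and $\xi_1,\dots,\xi_M$ uniformly from $\{\pm e_1,\dots,\pm e_d\}$. Put

$$
h_0=h-\gamma(\xi_1+\dots+\xi_{j^*}),\qquad h_j=h_{j-1}+\gamma\xi_j .
$$

**Step 1.** For $j=0,\dots,j^*$, continue from the current element, moving to a best neighbor for $h_j$ as long as the gain is at least $\gamma$. Call the result $x_j$.

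**Step 2.** Return $x_{j^*}$.

**Theorem 4.3.** *Let the coordinates of $h$ be independent, with unimodal densities bounded by $\phi$, and let $\Gamma=\mathbb E\|h\|_1<\infty$. Algorithm* 2 *makes at most $3M+\|h\|_1M^{3/4}$ searches. The probability, over $h$ and the choices in Step* 0, *that its output is not a local optimum for $h$ is at most*

$$
\bigl(2d\,\Gamma+2d^{3/2}+\phi\sqrt d\,\bigr)M^{-1/4}.
$$

**Proof.** Each change of weights alters the objective by at most $\gamma$. Since $h_{j^*}=h$, the total gain of all moves is at most $\|h\|_1+2\gamma M$. Each move gains at least $\gamma$, and each stage ends with one further search. This proves the count.

Translating a unimodal density bounded by $\phi$ through a distance $a$ changes its law by at most $\phi|a|$ in total variation. Moreover,

$$
\mathbb E\|\xi_1+\dots+\xi_j\|_1\le\sqrt{dM},\qquad j\le M.\tag{4.4}
$$

Given $j^*$ and the $\xi_j$, the vector $h_0$ is a translate of $h$. So, at a cost of $\phi\gamma\sqrt{dM}=\phi\sqrt d\,M^{-1/4}$ in probability, we may suppose that $h_0$ has the law of $h$ and is independent of $j^*$ and all the $\xi_j$. Failure now means that $x_{j^*}$ is not a local optimum for $h_{j^*}$.

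Continue this modified process through stage $M$, and let $g_j$ be the total gain in stage $j$. For $j\ge1$,

$$
h_j^Tv(x_j)-h_{j-1}^Tv(x_{j-1})=\gamma\,\xi_j^Tv(x_{j-1})+g_j .
$$

The first term on the right has mean zero, because $\xi_j$ is independent of $x_{j-1}$. Summing and using (4.4) gives

$$
\sum_{j=1}^M\mathbb E\,g_j\le\Gamma+\gamma\sqrt{dM}.
$$

Suppose that $x_{j-1}$ has a better neighbor $x'$ for $h_{j-1}$. Then $v(x')$ and $v(x_{j-1})$ differ in some coordinate. With conditional probability at least $1/(2d)$, the step $\xi_j$ adds $\gamma$ to the gain of $x'$, and then $g_j\ge\gamma$. Averaging over $j^*$, we find that the failure probability in the modified process is at most

$$
\frac{2d}{\gamma M}\bigl(\Gamma+\gamma\sqrt{dM}\bigr)\le(2d\,\Gamma+2d^{3/2})M^{-1/4}.\qquad\square
$$

For local maximum cut on any graph, take $v(x)$ to be the indicator vector of the cut edges. The theorem then yields an exact local optimum with probability $1-\zeta$, in expected time polynomial in the size of the graph, $\Gamma$, $\phi$ and $1/\zeta$.

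## 5 Examples.

We now construct matrices on which ordinary exchange methods are slow. The quadratic form below follows the pattern of the recursive maximum cut examples of Monien and Tscheuschner [14] and Michel and Scott [13]. We need two quantitative properties. The signs of its partial derivatives must survive the errors in Lemma 3.1, and its coefficients must grow essentially no faster than the path length.

**Example 5.1.** Fix an integer $g\ge1$, and put

$$
\delta=1/(5g),\qquad\theta=3+5\delta\le4,\qquad N=7g+3 .
$$

There are seven signs $s_1^l,\dots,s_7^l$ at each level $l=1,\dots,g$. Level $0$ has one sign, denoted by both $s_1^0$ and $s_7^0$. There are two further signs $y,y'$. Write

$$
\alpha^l=s_1^l-s_3^l+s_5^l,\qquad\beta^l=s_2^l-s_4^l+s_6^l,\qquad\alpha^{g+1}=y,\qquad\beta^{g+1}=0 .
$$

Omitting the superscript on signs of level $l$, define

$$
\begin{aligned}
H=\theta^{g+1}(2yy'+ys_1^g)+\sum_{l=1}^g\theta^l\Bigl[&(2+4\delta)s_2(s_1+s_3)+(1+3\delta)s_4(s_3+s_5)\\
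&+2\delta s_6(s_5+s_7)+\alpha^ls_1^{l-1}+\frac\delta\theta\beta^ls_7^{l-1}\Bigr].
\end{aligned}
$$

Collect the signs in a vector $x$, so that $H=\sum_{i<j}J_{ij}x_ix_j$ with $J$ symmetric and of zero diagonal. Call $x_i$ *unstable* if $x_i(Jx)_i<0$. Let $x^0$ have $y=y'=1$ and all other signs $-1$.

**Lemma 5.1.** *Start from $x^0$ and repeatedly flip an unstable sign. At each of the first $L=(3^{g+2}-7)/2$ steps there is exactly one such sign, and afterwards there is none. Along this path,*

$$
|(Jx)_i|\ge\max\Bigl\{\frac\delta4,\ \frac\delta{64}\sum_j|J_{ij}|\Bigr\}\quad\text{for all }i.\tag{5.1}
$$

*Furthermore, $\sum_{i,j}|J_{ij}|\le300\cdot3^g$.*

**Proof.** Call $x$ *regular* if $y=y'=1$ and each sequence $s_1^l,\dots,s_7^l$ changes sign at most once. Then $\alpha^l,\beta^l\in\{\pm1\}$ for $1\le l\le g$. The entries of $Jx$ at level $l\ge1$, divided by $\theta^l$, are

$$
\begin{array}{ll}
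s_1:&\theta\alpha^{l+1}+(2+4\delta)s_2+s_1^{l-1},\\
s_3:&(2+4\delta)s_2+(1+3\delta)s_4-s_1^{l-1},\\
s_5:&(1+3\delta)s_4+2\delta s_6+s_1^{l-1},\\
s_7:&2\delta s_6+\delta\beta^{l+1},\\
s_2:&(2+4\delta)(s_1+s_3)+(\delta/\theta)s_7^{l-1},\\
s_4:&(1+3\delta)(s_3+s_5)-(\delta/\theta)s_7^{l-1},\\
s_6:&2\delta(s_5+s_7)+(\delta/\theta)s_7^{l-1}.
\end{array}
$$

At level $0$ the entry is $\theta\alpha^1+\delta\beta^1$. In a regular state, stability is therefore governed by three rules.

- The sign $s_1^l$ is stable exactly when it equals $\alpha^{l+1}$. This includes $l=0$.
- Each of $s_3,s_5,s_7$ is stable exactly when it equals its predecessor.
- If the two signs adjacent to $s_2$, $s_4$ or $s_6$ agree, its stable value is their common value. Otherwise its stable value is $s_7^{l-1}$, $-s_7^{l-1}$ or $s_7^{l-1}$, respectively.

The same list gives $|(Jx)_i|\ge\delta\theta^l/4$ at level $l$, where the absolute row sums of $J$ are at most $16\theta^l$. The signs $y,y'$ are stable, with $|(Jx)_i|\ge\theta^{g+1}$ and absolute row sums $3\theta^{g+1}$ and $2\theta^{g+1}$. This proves (5.1) for regular states. Since $\theta^g\le e^{1/3}3^g$, it also gives

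$$
\sum_{i,j}|J_{ij}|\le112\sum_{l=0}^g\theta^l+5\theta^{g+1}\le188\,\theta^g\le300\cdot3^g .
$$

By the rules, if all signs at levels $0,\dots,l$ equal $\alpha^{l+1}$, they are all stable. Suppose instead that they all equal $-c$, while the higher levels are held fixed in a regular state with $\alpha^{l+1}=c$. We claim that they reach the common value $c$ by a unique sequence of $L_l$ flips, through regular states, and that $s_7^l$ flips last.

This is clear for $l=0$, with $L_0=1$. For $l\ge1$, the rules and the induction hypothesis force the following order.

1. The sign $s_1$ flips, making $\alpha^l=c$. The lower levels change to $c$. Only after their last flip does $s_2$ become unstable, and it flips.
2. The sign $s_3$ flips, making $\alpha^l=-c$. The lower levels change to $-c$. Only then does $s_4$ flip.
3. The sign $s_5$ flips, making $\alpha^l=c$. The lower levels change to $c$. Only then does $s_6$ flip, followed by $s_7$.

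Thus $L_l=3L_{l-1}+7$, and $L_g=L$. $\square$

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Let $g\ge1$, $N=7g+3$ and $L=(3^{g+2}-7)/2$.*

(a) *For some $2N\times3N$ matrix and $k=2N$, starting from the set chosen by Golub's pivoting, exactly one volume-increasing exchange is available at each of $L$ consecutive steps. Each of these exchanges multiplies the volume by at least $1+c_0g^{-3}3^{-g}$.*

(b) *For some $N\times2N$ matrix, $k=N$, and a prescribed starting set, the same holds, and none of the first $L$ sets on the path is weakly pivoted.*

**Proof.** We begin with (b). Take $J$ from Example 5.1, and set

$$
\varepsilon=\delta/400,\qquad\lambda=\varepsilon^2\Big/\sum_{i,j}|J_{ij}| .
$$

Choose $|W_{ij}|=\sqrt{\lambda|J_{ij}|}$, with signs such that $-W_{ij}W_{ji}=\lambda J_{ij}$. Then (3.1) holds, $d_i=\lambda\sum_j|J_{ij}|$, and $F_i(x)=\lambda(Jx)_i$. Along the path of Lemma 5.1, inequality (5.1) gives

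$$
3\varepsilon d_i\le|F_i(x)|/2 .
$$

By Lemma 3.1(b) and (c), the only volume-increasing exchange in $A(W)$ is the flip of the unstable sign. Its factor is at least

$$
1+|F_i(x)|\ge1+\lambda\delta/4\ge1+c_0g^{-3}3^{-g}.
$$

By Lemma 3.1(d), the unstable column has height below one and all others have height above one. So the set is not weakly pivoted until the path ends. This proves (b), with starting set $S(x^0)$.

For (a), let $\widehat A$ have the following three columns for each $i$:

$$
\begin{pmatrix}a_{i,x_i^0}\\e_i/2\end{pmatrix},\qquad
\begin{pmatrix}a_{i,-x_i^0}\\0\end{pmatrix},\qquad
\begin{pmatrix}0\\e_i\end{pmatrix}.
$$

Let $\widehat S(x)$ consist of all the third columns together with the columns corresponding to $S(x)$. Exchanges that retain the third columns have the same volume ratios as in $A(W)$.

To treat the other exchanges, write $a_{j,-x_j}=\sum_iw_ia_{i,x_i}$. By Cramer's rule and Lemma 3.1, all $|w_i|<2$. Expand the unselected column of group $j$ in the columns of $\widehat S(x)$. The coefficient of the third column of group $i$ has magnitude at most $\frac12\max\{1,|w_i|\}<1$. Removing a third column therefore decreases the volume. Hence the path from $\widehat S(x^0)$ is the path in (b).

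It remains to show that Golub's pivoting selects $\widehat S(x^0)$. If $W$ is replaced by zero, $\widehat A$ becomes, after permutations, a direct sum of copies of

$$
\begin{pmatrix}1&1&0\\1/2&0&1\end{pmatrix}.
$$

In an untouched group the residual norms are $\sqrt5/2,\,1,\,1$. After the first column is chosen, those of the other two are $1/\sqrt5$ and $2/\sqrt5$. After the third is also chosen, the remaining residual is zero. In every incomplete group, the desired next column thus leads the other columns of its group, and those of complete groups, by more than $0.1$.

Restoring $W$ changes the matrix by at most $2\varepsilon\le0.001$ in norm. In either matrix, any collection of first and third columns has smallest singular value at least $3/4$, and all columns have norm at most $1.2$. The least squares coefficient vectors therefore have norm at most $1.6$, and each residual norm changes by at most $4\varepsilon$. By induction on the pivot steps, Golub's pivoting selects precisely the first and third columns. $\square$

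All the deciding inequalities are strict. By appending zero rows and perturbing slightly, we may make either matrix square and nonsingular.

Part (a) shows that cyclic pivoting with $f=1$ can require $2^{\Omega(n)}$ exchanges, whatever the order in which it examines the columns. Part (b) gives the same conclusion for Hybrid-I from a prescribed column order.

Now let $\mu=\log(1/f)$ be small and positive, and take the largest $g$ with $1+c_0g^{-3}3^{-g}>1/f$. We obtain a matrix of order $O(\log(1/\mu))$ on which cyclic pivoting with factor $f$ makes

$$
\Omega\Bigl(\frac1{\mu\log^3(1/\mu)}\Bigr)
$$

exchanges. The dependence on $f$ in (2.1) is therefore sharp up to logarithmic factors.

## 6 Concluding remarks.

Pan and Tang introduced the factor $f$ to allow flexibility in implementation, and they keep it below one because of rounding errors. Theorems 3.2 and 5.2 show that the relaxation also matters in exact arithmetic: without it their method is exponential in the worst case, and any polynomial replacement would solve all of PLS. Theorem 4.2 shows that this obstruction disappears under a small random perturbation, even one with a single parameter.

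Our operation counts are polynomials of high degree, and we have not analyzed rounding errors. When only (1.1) is wanted, a fixed $f<1$ remains the practical choice. We have also not proved a smoothed bound for cyclic pivoting itself. Whether it is polynomial under Gaussian perturbations, when run with $f=1$ from Golub's starting set, is left open.

## REFERENCES

1. O. Angel, S. Bubeck, Y. Peres, and F. Wei, *Local max-cut in smoothed polynomial time*, in Proc. 49th ACM STOC, 2017, pp. 429–437.
2. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.
3. S. Chandrasekaran and I. C. F. Ipsen, *On rank-revealing factorisations*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 592–622.
4. X. Chen, C. Guo, E. V. Vlatakis-Gkaragkounis, M. Yannakakis, and X. Zhang, *Smoothed complexity of local max-cut and binary max-CSP*, in Proc. 52nd ACM STOC, 2020, pp. 1052–1065.
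5. A. Çivril and M. Magdon-Ismail, *On selecting a maximum volume sub-matrix of a matrix and related problems*, Theoret. Comput. Sci., 410 (2009), pp. 4801–4811.
6. A. Damle, S. Glas, A. Townsend, and A. Yu, *How to reveal the rank of a matrix?*, arXiv:2405.04330, 2024.
7. M. Etscheid and H. Röglin, *Smoothed analysis of local search for the maximum-cut problem*, ACM Trans. Algorithms, 13 (2017), Article 25.
8. G. H. Golub, *Numerical methods for solving linear least squares problems*, Numer. Math., 7 (1965), pp. 206–216.
9. S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *How to find a good submatrix*, in Matrix Methods: Theory, Algorithms and Applications, World Scientific, 2010, pp. 247–256.
10. M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.
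11. D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, *How easy is local search?*, J. Comput. System Sci., 37 (1988), pp. 79–100.
12. D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear and Multilinear Algebra, 17 (1985), pp. 1–4.
13. L. Michel and A. Scott, *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*, arXiv:2310.19594, 2023.
14. B. Monien and T. Tscheuschner, *On the power of nodes of degree four in the local max-cut problem*, in Algorithms and Complexity, Lecture Notes in Comput. Sci. 6078, Springer, 2010, pp. 264–275.
15. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.
16. A. Osinsky and I. Kozyrev, *Subset selection for matrices by column exchange*, arXiv:2604.14418, 2026.
17. C.-T. Pan and P. T. P. Tang, *Bounds on singular values revealed by QR factorizations*, BIT, 39 (1999), pp. 740–756.
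18. A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20 (1991), pp. 56–87.
19. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.
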